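\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,mdframed}
\usepackage{natbib,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Black Box Submodular Maximization:\\ A Short Proof by Flipping Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen, Zhang, Hassani and Karbasi that \textsf{Black-box Continuous Greedy} attains $(1-1/e)OPT-\epsilon$ for a monotone DR-submodular function with $O(d/\epsilon^3)$ value queries. Flipping one sign of the random query direction shows that the mean of the gradient estimator lies between two true gradients. The same identity bounds its variance, and these two facts suffice for continuous greedy. The published error bound omits a boundary loss and is false without it. We prove the bound, with its constants, for the original algorithm with this loss included. We also remove the loss, for every convex constraint, by rescaling the constraint set instead of truncating it.
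\end{abstract}

\section{Introduction}

In black-box optimization an algorithm sees the values of the objective but none of its derivatives. A common strategy is to estimate gradients from random finite differences and pass the estimates to a first-order method \citep{flaxman,agarwal,shamir}. \citet{chen} applied this strategy to monotone DR-submodular maximization over a convex set. Their algorithm, \textsf{Black-box Continuous Greedy} (BCG), averages two-point estimates with momentum and solves one linear optimization problem per round. Their main result (Theorem~1 there) bounds its error relative to $(1-1/e)OPT$.

\textbf{Motivation:} The algorithm is only a few lines long, but its analysis has several layers. The objective is replaced by its average over a ball, for which the estimator is unbiased by Stokes' theorem. The variance is bounded by a lemma of \citet{shamir} that rests on concentration of measure on the sphere. A second imported lemma \citep{mokhtari,harshaw} shows that momentum tracks the smoothed gradient in mean square. None of these tools uses diminishing returns. We show that using this property from the start makes the proof elementary.

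\textbf{Our contributions:} We prove the following from first principles.
\begin{itemize}
\item With a rescaled constraint set, BCG satisfies the error bound of \citet{chen} for every compact convex constraint and every batch size (Theorem~\ref{thm:main}(a)). Their unspecified constant $c$ can be taken to be $1$.
\item The unmodified algorithm satisfies the same bound once its boundary loss is counted correctly (Theorem~\ref{thm:main}(b)). Remark~\ref{rem:compare} compares the statements and shows that a correction is unavoidable.
\item The same proof covers noisy values and set functions (Theorem~\ref{thm:noise} and Section~\ref{sec:discrete}).
\end{itemize}
Table~\ref{tab:tools} lists what is replaced.

\begin{table}[htb]
\centering
\caption{Tools used to analyze the estimator and the momentum.}\label{tab:tools}
\begin{tabular}{lll}
\toprule
Step & Earlier work & Proof of Theorem~\ref{thm:main}(a)\\
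\midrule
Mean & smoothing and Stokes' theorem & one sign flip\\
Variance & spherical concentration or Poincar\'e inequality & the same sign flip\\
Momentum & mean-square gradient tracking lemma & three short inductions\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Novelty of our work:} Continuous greedy does not need an unbiased gradient. It needs a vector that is large enough to bound the gap to the optimum and small enough not to overstate the progress of a step. All queries of a round lie in a small cube, and the mean of the estimator lies coordinatewise between the gradients at the top and bottom corners of that cube. We therefore measure the gap at the top corner and the progress at the bottom corner. This argument works with the objective itself. Smoothing appears only in part~(b), where its sole purpose is to recover the published constant.

\subsection{Further Related Work}

The final recursion in our proof is the usual one for continuous greedy \citep{calinescu,bian}, and momentum was added to that method by \citet{mokhtari}. We split the momentum error into lag and noise, as \citet{cutkosky} do for normalized SGD. Our variance computation is the standard martingale argument for the Efron--Stein inequality \citep{efron}, applied to signs. The shortest earlier variance proof we know is that of \citet{akhavan}. It applies beyond submodular functions but invokes the Poincar\'e inequality on the sphere.

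The closest later analysis is that of \citet{unified}, who treat many variants of the problem while retaining smoothing and momentum. They point out that BCG queries infeasible points, and they shrink the constraint set by a homothety. Our rescaling is a version of that device, which appears already in \citet{flaxman}. Other algorithms with value queries include the greedy method over polytope vertices of \citet{zhang} and the boosted gradient method of \citet{origin}, which again relies on smoothing. Our aim is a simpler analysis of BCG, and we claim no improvement in query complexity.

\section{Preliminaries}

\paragraph{Submodular Functions}
Vector inequalities and the maximum $x\vee y$ are coordinatewise. We write $[p,q]$ for the box $\{x:p\le x\le q\}$ and $\|\cdot\|$ for the Euclidean norm. Let $a\in\mathbb{R}^d$ have positive entries. A differentiable function $F:[0,a]\to\mathbb{R}_+$ is monotone and DR-submodular if
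\[
\nabla F(x)\ge\nabla F(y)\ge0\qquad\text{whenever }x\le y.
\]
Integrating along the segment from $x$ to $y$ gives
\begin{equation}\label{eq:concave}
\ip{\nabla F(y)}{y-x}\le F(y)-F(x)\le\ip{\nabla F(x)}{y-x}\qquad(x\le y).
\end{equation}
We call such a function \emph{admissible} if it is also $G$-Lipschitz and $L$-smooth, that is, $\|\nabla F\|\le G$ and $\nabla F$ is $L$-Lipschitz.

\paragraph{Two-Point Estimator}
For a center $z$, a radius $r>0$, and $u$ uniform on the unit sphere $S^{d-1}$, let
\[
g(z,u)=\frac{d}{2r}\bigl(F(z+ru)-F(z-ru)\bigr)u .
\]

\begin{lemma}[Proof in Appendix~\ref{app:flip}]\label{lem:flip}
If $F$ is admissible and $[z-r\one,z+r\one]\subseteq[0,a]$, then
\[
\nabla F(z+r\one)\le\E\,g(z,u)\le\nabla F(z-r\one)
\qquad\text{and}\qquad
\E\|g(z,u)\|^2\le dG^2 .
\]
\end{lemma}

\section{DR-Submodular Maximization}

Let $F$ be admissible, let $\K\subseteq[0,a]$ be nonempty, compact and convex, and let $x^*$ maximize $F$ on $\K$. Algorithm~\ref{alg:bcg} is the loop of \citet{chen}, written for a general set $\C$ of directions. Ties are broken by a fixed measurable rule. Each $x_t$ is a convex combination of $0$ and points of $\C$, so all queries lie in $[0,a]$. The last iterate $x_{T+1}$ is the average of the $v_t$, so it lies in $\C$.

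\begin{algorithm}[htb]
\caption{\textsf{Black-box Continuous Greedy}}\label{alg:bcg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} radius $r$, nonempty compact convex $\C\subseteq[0,a-2r\one]$, horizon $T$, batch sizes $B_t$
\STATE $x_1\gets0$, \ $\bar g_0\gets0$
\FOR{$t=1$ \textbf{to} $T$}
\STATE $g_t\gets\frac1{B_t}\sum_{j=1}^{B_t}g(x_t+r\one,u_{t,j})$, with fresh independent uniform $u_{t,j}\in S^{d-1}$
\STATE $\bar g_t\gets(1-\rho_t)\bar g_{t-1}+\rho_tg_t$, where $\rho_t=2/(t+3)^{2/3}$
\STATE $v_t\gets\argmax_{v\in\C}\ip{\bar g_t}{v}$, \ $x_{t+1}\gets x_t+v_t/T$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix $0<\delta<\min_ia_i/2$. We consider two ways to choose the inputs and return a point $\hat x\in\K$.
\begin{itemize}
\item \emph{Rescaled BCG.} Let $\Lambda$ be the diagonal matrix with entries $1-\delta/a_i$. Take $r=\delta/2$ and $\C=\Lambda\K$, and return $\hat x=\Lambda^{-1}x_{T+1}$.
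\item \emph{Original BCG.} Let $\K_\delta=\K\cap[\delta\one,a-\delta\one]$, which must be nonempty. Take $r=\delta$ and $\C=\K_\delta-\delta\one$, and return $\hat x=x_{T+1}+\delta\one$. The \emph{boundary loss} is $\Gamma=F(x^*)-\max_{\K_\delta}F$.
\end{itemize}

\begin{mdframed}
\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:main}
Let $F$ be admissible and $T\ge1$. Put $B=\min_tB_t$,
\[
D=\diam(\C\cup\{0\}),\qquad Q=\max\{4^{2/3}G^2,\ 4dG^2/B+6L^2D^2\}.
\]
\textup{(a)} Rescaled BCG satisfies
\[
(1-1/e)F(x^*)-\E F(\hat x)\le\frac{3DQ^{1/2}}{T^{1/3}}+(1-1/e)\,\delta G\sqrt d .
\]
\textup{(b)} Original BCG satisfies
\[
(1-1/e)F(x^*)-\E F(\hat x)\le\frac{3DQ^{1/2}}{T^{1/3}}+\delta G+(1-1/e)(\Gamma+\delta G).
\]
\end{theorem}
\end{mdframed}

\begin{remark}
Regard $G$, $L$ and $D$ as constants, and take $T=\lceil\epsilon^{-3}\rceil$, $B_t=d$ and $\delta=\epsilon/\sqrt d$. Then part~(a) gives error $O(\epsilon)$ with $2dT=O(d/\epsilon^3)$ queries.
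\end{remark}

\begin{remark}[Comparison with the published statement]\label{rem:compare}
For original BCG, \citet{chen} state the error bound
\begin{equation}\label{eq:published}
\frac{3DQ^{1/2}}{T^{1/3}}+\frac{LD^2}{2T}+\delta G\bigl(1+(\sqrt d+1)(1-1/e)\bigr),
\end{equation}
with $cdG^2$ in place of $dG^2$ in $Q$. The bound in (a) is always at most \eqref{eq:published}. So is the bound in (b) whenever $\Gamma\le\delta G\sqrt d$.

The last step of their proof takes for granted that truncation costs at most $\delta G\sqrt d$. This can fail, and \eqref{eq:published} fails with it. Let $d=16$, $a=\one$, $\delta=1/16$ and $\K=\{x\ge0:\ip{\one}{x}\le1\}$, and let $F$ be the first coordinate. Then $\K_\delta=\{\delta\one\}$, $D=0$ and $G=1$. The error is $1-1/e-1/16>0.56$, while \eqref{eq:published} is below $0.27$. So either the bound or the constraint set has to change, and Theorem~\ref{thm:main} supplies both repairs.

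We have also made explicit two conventions on which their proof relies. First, the Lipschitz and smoothness bounds hold on the box, since queries leave $\K$. Second, they write $D=\diam(\C)$ but also use $\|v_t\|\le D$, so we include the starting point $0$ in the diameter. This changes nothing when $0\in\C$, for example when $\K$ is down-closed.
\end{remark}

The argument is unaffected by noise in the function values, apart from the variance.

\begin{mdframed}
\begin{theorem}[Proof in Appendix~\ref{app:noise}]\label{thm:noise}
Suppose each query returns the value of $F$ plus noise. Suppose that, given the past and the current query points, the noises are independent, with mean zero and variance at most $\sigma_0^2$. Then Theorem~\ref{thm:main} holds with
\[
Q=\max\{4^{2/3}G^2,\ (4dG^2+2d^2\sigma_0^2/r^2)/B+6L^2D^2\}.
\]
\end{theorem}
\end{mdframed}

\begin{remark}
With $T$ and $\delta$ as before and $B_t=\lceil d^3/\epsilon^2\rceil$, rescaled BCG has error $O(\epsilon)$ after $O(d^3/\epsilon^5)$ noisy queries.
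\end{remark}

\section{Discrete Submodular Maximization}\label{sec:discrete}

The discrete result follows by the reduction used in \citet{chen}. Let $f$ be a monotone submodular function on $d$ elements with values in $[0,M]$. Its multilinear extension is $F(x)=\E f(S)$, where $S$ contains each element independently with the probability given by $x$. The first partial derivatives of $F$ lie in $[0,M]$ and the second ones in $[-M,0]$. Hence $F$ is admissible with $G=M\sqrt d$ and $L=Md$. Averaging $l$ samples of $f(S)$ gives a noisy value with $\sigma_0^2=M^2/l$.

Run rescaled BCG on a matroid polytope with $B_t=1$, $\delta=\epsilon/d$, $l=\lceil d^2/\epsilon^2\rceil$ and $T=\lceil d^3/\epsilon^3\rceil$. Theorem~\ref{thm:noise} gives error $O(M(1+D^2)\epsilon)$ with $O(d^5/\epsilon^5)$ queries. Randomized pipage rounding \citep{calinescu} then turns $\hat x$ into an independent set whose expected value is at least $F(\hat x)$.

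\section{Conclusion}

Diminishing returns place the mean of the two-point estimator between two gradients and also control its variance. Momentum preserves the lower bound exactly and the upper bound up to a lag. The guarantee for BCG then follows from a single chain of inequalities.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2010)]{agarwal}
A.~Agarwal, O.~Dekel, and L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In \emph{COLT}, 2010.

\bibitem[Akhavan et~al.(2023)]{akhavan}
A.~Akhavan, E.~Chzhen, M.~Pontil, and A.~B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159.

\bibitem[Bian et~al.(2017)]{bian}
A.~A. Bian, B.~Mirzasoleiman, J.~Buhmann, and A.~Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. In \emph{AISTATS}, 2017.

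\bibitem[Calinescu et~al.(2011)]{calinescu}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6):1740--1766, 2011.

\bibitem[Chen et~al.(2018)]{harshaw}
L.~Chen, C.~Harshaw, H.~Hassani, and A.~Karbasi. Projection-free online optimization with stochastic gradient: From convexity to submodularity. In \emph{ICML}, 2018.

\bibitem[Chen et~al.(2020)]{chen}
L.~Chen, M.~Zhang, H.~Hassani, and A.~Karbasi. Black box submodular maximization: Discrete and continuous settings. In \emph{AISTATS}, 2020. arXiv:1901.09515.

\bibitem[Cutkosky and Mehta(2020)]{cutkosky}
A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020. arXiv:2002.03305.

\bibitem[Efron and Stein(1981)]{efron}
B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9(3):586--596, 1981.

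\bibitem[Flaxman et~al.(2005)]{flaxman}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.

\bibitem[Mokhtari et~al.(2018)]{mokhtari}
A.~Mokhtari, H.~Hassani, and A.~Karbasi. Conditional gradient method for stochastic submodular maximization: Closing the gap. In \emph{AISTATS}, 2018.

\bibitem[Pedramfar and Aggarwal(2026)]{origin}
M.~Pedramfar and V.~Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.

\bibitem[Pedramfar et~al.(2023)]{unified}
M.~Pedramfar, C.~J. Quinn, and V.~Aggarwal. A unified approach for maximizing continuous DR-submodular functions. In \emph{NeurIPS}, 2023. arXiv:2305.16671.

\bibitem[Shamir(2017)]{shamir}
O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{JMLR}, 18(52):1--11, 2017.

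\bibitem[Zhang et~al.(2018)]{zhang}
Y.~Zhang, C.~Qian, and K.~Tang. Maximizing monotone DR-submodular continuous functions by derivative-free optimization. arXiv:1810.06833.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:flip}}\label{app:flip}

\begin{proof}
Put $\alpha=\nabla F(z+r\one)$, $\beta=\nabla F(z-r\one)$ and $h(u)=(F(z+ru)-F(z-ru))/(2r)$, so that $g=d\,h(u)u$. On the unit ball, $\nabla h$ is an average of two gradients of $F$ at points of $[z-r\one,z+r\one]$. Hence $0\le\alpha\le\nabla h\le\beta$ there. Let $u^i$ be $u$ with the sign of its $i$th coordinate flipped. By the mean value theorem,
\begin{equation}\label{eq:flip}
\tfrac12\bigl(h(u)-h(u^i)\bigr)=\theta_iu_i\qquad\text{for some }\theta_i=\theta_i(u)\in[\alpha_i,\beta_i].
\end{equation}
Since $u^i$ has the same law as $u$, and $\E u_i^2=1/d$,
\[
\E g_i=\tfrac d2\,\E\bigl[(h(u)-h(u^i))u_i\bigr]=d\,\E[\theta_iu_i^2]\in[\alpha_i,\beta_i].
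\]

Now condition on $|u_1|,\dots,|u_d|$. The signs are independent and uniform, and $h$ is odd, so $h(u)$ has conditional mean zero. Reveal the signs one at a time. At step $i$ the conditional mean of $h(u)$ changes by the average of \eqref{eq:flip} over the signs still hidden, hence by at most $\beta_i|u_i|$ in absolute value. These martingale increments are orthogonal and sum to $h(u)$. Therefore
\[
\E\|g\|^2=d^2\,\E h(u)^2\le d^2\sum_i\beta_i^2\,\E u_i^2=d\|\beta\|^2\le dG^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first show that the loop succeeds whenever the mean $m_t=\E[g_t\mid g_1,\dots,g_{t-1}]$ lies between two gradients.

\begin{lemma}\label{lem:greedy}
Let $H$ be admissible on a box $[0,a']$, and let $b\ge0$ be a vector with $\C\subseteq[0,a'-b]$. Suppose that for all $t$,
\[
\nabla H(x_t+b)\le m_t\le\nabla H(x_t),\qquad \E\|g_t-m_t\|^2\le\sigma^2 .
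\]
Put $Q=\max\{4^{2/3}G^2,\,4\sigma^2+6L^2D^2\}$. Then for every $y\in\C$,
\[
\E H(x_{T+1})\ge(1-1/e)\bigl(H(y+b)-G\|b\|\bigr)-3DQ^{1/2}/T^{1/3}.
\]
\end{lemma}

\begin{proof}
Apply momentum to the means: let $p_0=\nabla H(0)$ and $p_t=(1-\rho_t)p_{t-1}+\rho_tm_t$. Set $x_0=0$ and $\rho_0=2/3^{2/3}$. We claim that for $0\le t\le T$ and all $v\in\C$,
\[
\text{(i) } p_t\ge\nabla H(x_t+b),\qquad
\text{(ii) } \ip{p_t-\nabla H(x_{t+1})}{v}\le\frac{LD^2}{T\rho_t},\qquad
\text{(iii) } \E\|\bar g_t-p_t\|^2\le\frac{Q\rho_t}2 .
\]
All three hold at $t=0$, the last because $G^2\le Q/3^{2/3}$. Assume them for $t-1$, and note that $0<\rho_t\le\rho_{t-1}<1$.

(i) Since $x_{t-1}\le x_t$, both $p_{t-1}$ and $m_t$ are at least $\nabla H(x_t+b)$.

(ii) Since $m_t\le\nabla H(x_t)$,
\[
p_t-\nabla H(x_{t+1})\le(1-\rho_t)\bigl(p_{t-1}-\nabla H(x_t)\bigr)+\bigl(\nabla H(x_t)-\nabla H(x_{t+1})\bigr).
\]
The last difference has norm at most $LD/T$. Taking the inner product with $v\ge0$ gives at most $\frac{LD^2}{T}\bigl(\frac{1-\rho_t}{\rho_t}+1\bigr)=\frac{LD^2}{T\rho_t}$.

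(iii) The two terms of $\bar g_t-p_t=(1-\rho_t)(\bar g_{t-1}-p_{t-1})+\rho_t(g_t-m_t)$ are orthogonal in expectation. Also $(1-\rho_t)\rho_{t-1}\le\rho_t$, because $1/\rho_t-1/\rho_{t-1}\le1$. So the mean square is at most $\frac Q2\bigl((1-\rho_t)\rho_t+\rho_t^2\bigr)=\frac{Q\rho_t}2$.

Now let $A=H(y+b)-G\|b\|$. We may assume $A\ge0$, since otherwise the lemma follows from $H\ge0$. With $\eta_t=D\|\bar g_t-p_t\|+LD^2/(T\rho_t)$,
\begin{align*}
A-H(x_t)
&\le H((y\vee x_t)+b)-H(x_t+b) &&\text{($H$ monotone and Lipschitz)}\\
&\le\ip{\nabla H(x_t+b)}{y} &&\text{(by \eqref{eq:concave} and $(y\vee x_t)-x_t\le y$)}\\
&\le\ip{p_t}{y} &&\text{(by (i))}\\
&\le\ip{p_t}{v_t}+D\|\bar g_t-p_t\| &&\text{(as $\ip{\bar g_t}{y-v_t}\le0$)}\\
&\le\ip{\nabla H(x_{t+1})}{v_t}+\eta_t &&\text{(by (ii))}\\
&\le T\bigl(H(x_{t+1})-H(x_t)\bigr)+\eta_t &&\text{(by \eqref{eq:concave}).}
\end{align*}
Thus $A-H(x_{t+1})\le(1-1/T)(A-H(x_t))+\eta_t/T$. Iterating from $H(x_1)\ge0$ gives
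\[
A-H(x_{T+1})\le\frac Ae+\frac1T\sum_{t=1}^T\eta_t .
\]
Finally, (iii) and the bounds $1/\rho_t\le2T^{2/3}$ and $2LD\le Q^{1/2}$ give $\E\eta_t\le DQ^{1/2}(t^{-1/3}+T^{-1/3})$. The average of this over $t\le T$ is at most $\frac52DQ^{1/2}/T^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:flip} and the independence of the samples in a batch, the hypotheses of Lemma~\ref{lem:greedy} hold with
\begin{equation}\label{eq:choice}
H=F,\qquad b=2r\one,\qquad\sigma^2=dG^2/B .
\end{equation}

(a) Here $b=\delta\one$. Take $y=\Lambda x^*$. Then $y+b\ge x^*$ and $\hat x\ge x_{T+1}$, so Lemma~\ref{lem:greedy} and monotonicity give the claim.

(b) Choose $y\in\C$ with $F(y+\delta\one)=F(x^*)-\Gamma$. The choice \eqref{eq:choice} already bounds the error by $3DQ^{1/2}/T^{1/3}+(1-1/e)(\Gamma+2\delta G\sqrt d)$, which is within a factor $3$ of \eqref{eq:published} when $\Gamma\le\delta G\sqrt d$.

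For the stated bound, use instead the ball average of \citet{flaxman}. Let $H(x)=\E F(x+\delta\one+\delta w)$ on $[0,a-2\delta\one]$, with $w$ uniform in the unit ball. As an average of translates of $F$, this function is admissible, and $|H(x)-F(x+\delta\one)|\le\delta G$. The area of the unit sphere is $d$ times the volume of the unit ball, so the divergence theorem and the symmetry $u\mapsto-u$ give
\[
\nabla H(x_t)=\frac d\delta\,\E_u\bigl[F(x_t+\delta\one+\delta u)u\bigr]=m_t .
\]
Lemma~\ref{lem:greedy} therefore applies with $b=0$ and the same $\sigma^2$. Substituting $H(y)\ge F(x^*)-\Gamma-\delta G$ and $H(x_{T+1})\le F(\hat x)+\delta G$ proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\begin{proof}
Noises $\xi^+$ and $\xi^-$ at the two query points add $\frac d{2r}(\xi^+-\xi^-)u$ to a sample $g(z,u)$. Given the past and the directions, this term has mean zero and second moment at most $d^2\sigma_0^2/(2r^2)$. The conditional mean of $g_t$ is therefore unchanged, and the proof of Theorem~\ref{thm:main} applies with $\sigma^2=\bigl(dG^2+d^2\sigma_0^2/(2r^2)\bigr)/B$.
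\end{proof}

\end{document}
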